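# A Characterization of Competitive $k$-Point Metrics for Online $k$-way Matching with Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Min-cost Perfect $k$-way Matching with Delays ($k$-MPMD), $m$ requests appear over time and must be split into groups of size $k$. Each request pays its waiting time. Each group pays the value of a *$k$-point metric*, a symmetric nonnegative function of its locations that vanishes exactly when they all coincide. Competitive algorithms are known for $H$-metrics and for other costs comparable to a sum of pairwise distances, while some families of $k$-point metrics admit none. We locate the boundary. For fixed $k$, a family admits a competitive ratio bounded by a function of $m$ if and only if it satisfies one relaxed triangle inequality on at most $k^2$ points. A deterministic algorithm then has a ratio polynomial in $m$.

We also bound the ratio in terms of the *cancellation constant* $\alpha$, the largest factor by which adding sets of $k$ co-located requests can lower the optimal distance cost. No randomized algorithm has a ratio below $\alpha$ on all instances. Given $\beta\ge\max\{\alpha,2\}$, a deterministic algorithm has ratio $O(k^2\beta^4 4^{\sqrt{\log\beta\log m}}\log m)$. For $\alpha=1$, which includes costs arbitrarily far from every $H$-metric, we obtain $O(k^2\log m)$. For the diameter on a line we obtain $O(k\log m)$. Running time is not restricted.

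## 1 Introduction

A game server that assembles lobbies of $k$ players has to weigh the quality of a lobby against the time its players spend in the queue. The operator chooses how quality is measured. One game cares about the spread of the ratings. Another splits the lobby into teams of two and cares only that teammates are alike. The operator would like to know which measures allow a good online policy.

For $k=2$ with a metric cost, this is the matching problem with delays of Emek et al. [9]. Azar et al. [3] gave a randomized $O(\log n)$-competitive algorithm on $n$-point metrics. They also asked for conditions on a $k$-way cost that admit a competitive algorithm.

Melnyk et al. [16] formulated $k$-MPMD and showed that several classical notions of a distance among $k$ points are too weak. They introduced $H$-metrics, for which they obtained a randomized ratio of $O(k^5\log n)$. Kakimura and Nakayoshi [13] gave a deterministic $O(mk^2)$-competitive algorithm for $m$ requests on an $H$-metric, with ratio $O(m+k^2)$ for the diameter on a line. Ahmadian et al. [1] recently obtained $O(k\log m)$ for sums of pairwise distances, $O(k^2\log m)$ for diameters, and $O(k^3\log m)$ for $H$-metrics.

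All of these $k$-way algorithms work through pairwise distances. In this paper, we ask whether such a structure is necessary. We keep only symmetry and positive definiteness, which define the *$k$-point metrics* of [13], and determine which of these costs admit a competitive algorithm.

The answer depends on an offline quantity. Let $\mathrm{opt}(X)$ be the least cost of splitting a multiset $X$ of locations into groups. An online algorithm cannot afford to keep $k$ co-located requests waiting, whereas the offline optimum may save them as connectors. The *cancellation constant* $\alpha$ is the supremum of $\mathrm{opt}(X)/\mathrm{opt}(X+kY)$ over multisets $X$ and $Y$. Its local version $\kappa$ allows only $|Y|=1$ and $|X|\le k(k-1)$. Our results are as follows.

- For fixed $k$, a family of $k$-point metrics has a ratio bounded by a function of $m$ if and only if $\kappa$ is bounded on it. The ratio is then polynomial in $m$. If a bound $m$ on the number of requests is given in advance, the ratio is $m^{o(1)}$ if and only if $\alpha$ is $n^{o(1)}$ on $n$-point subsets (Theorem 6).
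- The constant $\alpha$ is a lower bound for randomized algorithms (Theorem 5). Given $\beta\ge\max\{\alpha,2\}$, a deterministic algorithm that knows neither $m$ nor the space has ratio $O(k^2\beta^44^{\sqrt{\log\beta\log m}}\log m)$ (Theorem 3).
- If $\kappa=1$, then $\alpha=1$ and the deterministic ratio is $O(k^2\log m)$ (Theorems 1 and 3). For every $k\ge3$, this covers families of costs that no $H$-metric approximates within a bounded factor. For the diameter on a line the ratio is $O(k\log m)$ (Theorem 4), a factor $k$ below the bound of [1].

The algorithms have two layers. The first follows the input modulo $k$ with a solution that may be revised. It is $O(\log m)$-competitive for *every* $k$-point metric, with no triangle inequality. The second turns this solution into irrevocable groups. Each conversion can lose a factor $\alpha$, so we schedule the conversions to keep the losses from compounding often.

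The qualitative characterization is exact, but the quantitative bounds do not meet in general. We do not know whether bounded $\alpha$ always gives a polylogarithmic ratio. In particular, for general $H$-metrics the bound of [1] is better than ours.

#### Related Work

For $k=2$, the deterministic ratio was reduced from $O(m)$ [5] to $O(\log^5m)$ [7], and then to $O(\log m)$ [1, 15]. The case $k=2$ of Theorem 3(i) recovers the last bound by a different method. A randomized lower bound of $\Omega(\log m/\log\log m)$ follows from [2].

The closest earlier results are the impossibility theorems of Melnyk et al. [16]. Our lower bound adapts their input distribution, and our main contribution is its converse. Kawase and Nakayoshi [14] classified the competitive $\{0,1\}$-valued costs in a different model, where a group has arbitrary size and its cost depends only on that size.

Computing a revisable solution first and making it irrevocable afterwards was used for $k=2$ by Deryckere and Umboh [6]. Our merging rule is in the spirit of the logarithmic method of Bentley and Saxe [4].

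#### Paper Organization

Section 2 defines the problem and the cancellation constants, relates the two constants, and gives examples. Section 3 presents the algorithms and their analysis. Section 4 proves the lower bound and derives the characterization.

## 2 Preliminaries

### 2.1 Minimum-cost Perfect $k$-way Matching with Delays

Let $k\ge2$, and let $\chi$ be a possibly infinite set. We treat finite multisets on $\chi$ as nonnegative integer vectors and write $|X|$ for the size of $X$. A *group* is a multiset of size $k$. The group $ka$, consisting of $k$ copies of a point $a$, is *constant*. A *$k$-point metric* assigns a cost $d(F)\ge0$ to each group $F$, with $d(F)=0$ exactly for the constant groups. Logarithms have base 2.

An instance has $m$ requests, where $k$ divides $m$. Request $u$ appears at time $\mathrm{atime}(u)\ge0$ at location $\mathrm{pos}(u)\in\chi$, and is *free* from then until it is matched. At time $t$, an algorithm may irrevocably match $k$ free requests. It pays $d$ of their locations as *distance cost*, and $t-\mathrm{atime}(u)$ for each of them as *waiting cost*. Every request must be matched.

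An algorithm is $c$-competitive on a set of instances if its expected cost on each of them is at most $c\cdot\mathcal{OPT}$, where $\mathcal{OPT}$ is the offline optimum. As in [13], there is no additive term. Let $R_m(d)$ be the infimum of the ratios achievable on instances with at most $m$ requests by randomized algorithms that know $d$ and $m$.

Our own algorithms are deterministic. They evaluate $d$ only on locations that have already appeared, with repetitions allowed.

### 2.2 Cancellation Constants

When $k$ divides $|X|$, let $\mathrm{opt}(X)$ be the minimum total cost of a partition of $X$ into groups.

**Definition 1.** For $S\subseteq\chi$, the *cancellation constant* $\alpha(S)$ is the least $\alpha\in[1,\infty]$ such that
$$\mathrm{opt}(X)\le\alpha\cdot\mathrm{opt}(X+kY)$$
for all multisets $X,Y$ on $S$ with $k$ dividing $|X|$. We put $\alpha(d)=\alpha(\chi)$ and $\alpha_n(d)=\sup_{|S|\le n}\alpha(S)$.

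If $\mathrm{opt}(X+kY)=0$, then all multiplicities in $X$ are divisible by $k$, and $\mathrm{opt}(X)=0$. Such pairs therefore impose no condition.

**Definition 2.** The *local cancellation constant* $\kappa(d)$ is the least $\kappa\in[1,\infty]$ such that
$$\mathrm{opt}(X)\le\kappa\cdot\mathrm{opt}(X+ka)\tag{1}$$
for all $a\in\chi$ and all $X$ with $|X|\in\{k,2k,\dots,(k-1)k\}$.

For $k=2$, condition (1) amounts to $d(p,q)\le\kappa(d(p,a)+d(a,q))$. For general $k$, its case $|X|=k$ with $\kappa=1$ is the axiom
$$\Delta_H:\quad d(p_1,\dots,p_k)\le d(p_1,\dots,p_i,a,\dots,a)+d(a,\dots,a,p_{i+1},\dots,p_k).$$

An *$H$-metric* with parameter $1\le\gamma\le k-1$ is a $k$-point metric satisfying $\Delta_H$ and a separation axiom [13, 16]. The latter requires $d(F')\le d(F)$ when the support of $F'$ is properly contained in that of $F$, and $d(F')\le\gamma d(F)$ when the supports are equal.

### 2.3 Properties of the Cancellation Constants

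Fix a finite set $S\subseteq\chi$. Let $G$ be the set of vectors in $\mathbb Z_k^S$ whose coordinates sum to zero. For $z\in G$, let $[z]$ be the multiset congruent to $z$ with all multiplicities in $\{0,\dots,k-1\}$. Define
$$\|z\|=\min\{\mathrm{opt}(W): W\text{ is a multiset on }S,\ W\equiv z \pmod k\}.$$
The minimum exists because no group needs to be used $k$ times. Clearly $\|z+z'\|\le\|z\|+\|z'\|$.

**Lemma 1.**

(a) $\alpha(S)$ is the least $\alpha\ge1$ such that $\mathrm{opt}([z])\le\alpha\|z\|$ for all $z\in G$. In particular, it is finite.

(b) The value $\|z\|$ is attained by a sum of at most $k|S|\log k$ groups.

*Proof.* (a) Every $W\equiv z$ has the form $[z]+kY$, so $\mathrm{opt}([z])\le\alpha(S)\|z\|$. Conversely, if $X\equiv z$, then $\mathrm{opt}(X)\le\mathrm{opt}([z])$ and $\|z\|\le\mathrm{opt}(X+kY)$. Finiteness follows because $G$ is finite and $\|z\|>0$ for $z\neq0$.

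(b) We use the exchange argument of Eisenbrand and Shmonin [8]. Among the cheapest representations $z\equiv\sum_F\nu_FF$ with nonnegative integer coefficients, take the lexicographically least $\nu$. Each $\nu_F$ is less than $k$, since otherwise we could subtract $k$ from it.

Suppose that the support of $\nu$ has more than $|S|\log k$ members. Then two distinct subsets $A,B$ of the support have the same sum in $\mathbb Z_k^S$. Both $\nu\pm(\mathbf 1_A-\mathbf 1_B)$ represent $z$, and their average cost is $\|z\|$, so both are cheapest. One of them precedes $\nu$, a contradiction. ∎

The local constant controls the global one.

**Theorem 1.** *For every $k$-point metric $d$ and every $n\ge1$,*
$$\alpha_n(d)\le\kappa(d)^{\lceil k^2\ln(kn\log k)\rceil}.$$
*In particular, $\kappa(d)=1$ if and only if $\alpha(d)=1$.*

*Proof.* Let $|S|\le n$ and $z\in G$. By Lemma 1(b), some multiset $[z]+kY$ has a partition of cost $\|z\|$ into at most $T=kn\log k$ groups. Regard its elements as distinguishable, and divide $kY$ into $|Y|\le T$ *bundles* of $k$ co-located elements. We delete the bundles in rounds while maintaining a partition.

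Say that two bundles conflict if they meet a common group. A bundle meets at most $k$ groups, so it conflicts with at most $k(k-1)$ other bundles. We can therefore choose a conflict-free set containing at least a $1/k^2$ fraction of the remaining bundles.

For a chosen bundle $ka$, the groups meeting it have union $X+ka$ with $|X|\le(k-1)k$. Replace them by an optimal partition of $X$. Different chosen bundles involve disjoint sets of groups. By (1), the round multiplies the total cost by at most $\kappa(d)$.

After $\lceil k^2\ln T\rceil$ rounds no bundle remains, and we have a partition of $[z]$. Lemma 1(a) gives the bound. The last assertion follows since $\kappa(d)\le\alpha(d)$. ∎

We now turn to examples, beginning with $H$-metrics.

**Proposition 1.** *An $H$-metric $d$ with parameter $\gamma$ has $\alpha(d)\le2\gamma k^3$.*

*Proof.* By [13, Theorem 1], there is a metric $\delta$ on $\chi$ such that
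$$\frac1{\gamma k^2}\sum_{i<j}\delta(p_i,p_j)\le d(p_1,\dots,p_k)\le\sum_i\delta(p_1,p_i).$$
Take an optimal partition of $X+kY$, and join two points whenever they occur in a common group. This graph has $\delta$-weight at most $\gamma k^2\mathrm{opt}(X+kY)$. The number of elements of $X$ in each component is divisible by $k$.

As in [12], traverse each component by a walk of at most twice its weight, and cut the elements of $X$ into consecutive groups along the walk. Each group costs at most $k$ times the length of its segment. ∎

Let $d_{\mathrm D}(F)=\max F-\min F$ denote the diameter on a line.

**Proposition 2.** *For $\lambda\ge1$ and $n\ge2$, we have $\alpha_n(d_{\mathrm D}^{\lambda})=(n-1)^{\lambda-1}$. For $\lambda=1$, cutting a sorted multiset into consecutive groups gives an optimal partition.*

*Proof.* Consider the gaps between consecutive points of a set $S$ with $|S|\le n$. Call a gap *active* if the number of elements of $X$ to its left is not divisible by $k$. The multisets $X$ and $X+kY$ have the same active gaps. Let $A$ be the sum of the $\lambda$-th powers of their lengths.

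In any partition, every active gap is spanned by a group. Hence $\mathrm{opt}(X+kY)\ge A$. The sorted partition of $X$ spans each active gap once and spans no other gap. By Hölder's inequality, it costs at most $(n-1)^{\lambda-1}A$. This proves the upper bound and the second assertion.

For the lower bound, take the groups $\{i,i+1,\dots,i+1\}$ for $0\le i\le n-2$. They cost $n-1$ in total. Their sum is $X+kY$, where $X=\{0,n-1,\dots,n-1\}$ is one group of cost $(n-1)^\lambda$ and $Y=\{1,\dots,n-2\}$. ∎

**Proposition 3.** *Let $\varepsilon>0$. Put $d(F)=f(F)+\varepsilon$ for nonconstant groups $F$, where $f$ is either of the following.*

(a) *(Teams of two.) The number $k$ is even, and $f(F)$ is the cost of a minimum perfect matching of $F$ in a metric on $\chi$.*

(b) *(Zero sums.) The space is $\chi=\mathbb Z_k$, and $f(F)$ is $0$ if the elements of $F$ sum to zero and $1$ otherwise.*

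*Then $\kappa(d)=1$.*

*Proof.* Take an optimal partition of $X+ka$. If it contains the group $ka$, delete that group. Otherwise keep its constant groups. The other groups have union $X'+ka$. Any partition of $X'$ has one group fewer, so the $\varepsilon$-terms do not increase. It remains to partition $X'$ without increasing the sum of $f$.

In case (a), deleting two copies of $a$ does not increase the minimum matching cost, by the triangle inequality. So take a minimum perfect matching of $X'$ and collect its pairs $k/2$ at a time.

In case (b), the Erdős–Ginzburg–Ziv theorem [10] states that any $2k-1$ elements of $\mathbb Z_k$ include $k$ with sum zero. Thus $X'$ has a partition in which every group but the last sums to zero. The last has a nonzero sum only if one of the original groups did. ∎

In case (a) with $k\ge4$, the group $\{p,p,q,\dots,q\}$ costs $\varepsilon$, while $\{p,q,\dots,q\}$ costs more than the distance from $p$ to $q$. In case (b) with $k\ge3$, the group $\{1,-1,0,\dots,0\}$ costs $\varepsilon$, while $\{1,0,\dots,0\}$ costs $1+\varepsilon$. By the separation axiom, approximating either cost by an $H$-metric loses a factor that tends to infinity as $\varepsilon\to0$. The same holds for sums of pairwise distances.

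*Remark.* For $k\ge3$, the largest size of $X$ in Definition 2 cannot be omitted. Take $k$ groups, each consisting of distinct points, that pairwise share only a point $c$. Give them cost $\varepsilon\le1$, and give every other nonconstant group cost $1$. If $|X|\le(k-2)k$, every partition of $X+ka$ has a group containing $a$ twice. That group is $ka$ or costs $1$, so (1) holds with constant $k$. However, the $k(k-1)$ points other than $c$ form a set $X$ with $\mathrm{opt}(X)=k-1$ and $\mathrm{opt}(X+kc)\le k\varepsilon$.

## 3 $k$-MPMD on a $k$-point metric space

Throughout this section, $d$ is an arbitrary $k$-point metric. We fix an instance, let $S$ be its set of locations, and write $\alpha=\alpha(S)$. Thus $|S|\le m$ and $\alpha\le\alpha_m(d)$. The algorithms do not need $S$, since every vector they handle is supported on locations already seen.

### 3.1 Relaxation modulo $k$

Let $x(t)\in\mathbb Z_k^S$ count, modulo $k$, the requests that have arrived at each location by time $t$. Thus $x(t)=0$ for $t<0$. For $v\in\mathbb Z_k^S$, let $|v|_0$ be its number of nonzero coordinates.

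We will compute online a piecewise constant *state* $s(t)\in G$, initially zero. It represents the requests that we would like to have matched by time $t$. Its *defect* is $r(t)=x(t)-s(t)$. We measure its quality by
$$\mathrm{Move}=\sum_t\|s(t)-s(t^-)\|,\qquad \mathrm{Def}=\int_0^\infty|r(t)|_0\,dt .$$

It is convenient to symmetrize $\|\cdot\|$. Let $N_t(z)$ be the least total cost of a set of groups, on the locations seen by time $t$, of which $z$ is a $\mathbb Z_k$-linear combination. It is $\infty$ if there is no such set. The function $N_t$ is subadditive, invariant under negation, and nonincreasing in $t$. Moreover, $\|z\|\le(k-1)N_t(z)$. We write $N=N_\infty$.

For $\tau>0$, define
$$K_t(v,\tau)=\min_{y\in G}\bigl(N_t(y)+\tau|v-y|_0\bigr).$$
This is a discrete form of Peetre's $K$-functional from interpolation theory. It is subadditive and even in $v$, nonincreasing in $t$, and nondecreasing in $\tau$. It is at most $\tau|v|_0$. If $K_t(v,\tau)<\tau$, then its minimizer is $y=v$.

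A *dyadic interval of level $j\in\mathbb Z$* is an interval $J=[i2^j,(i+1)2^j)$ with $i\in\mathbb Z$. Write $\ell_J$ for its length and $e_J$ for its right endpoint. Let $\pi(J)$ be the last interval of level $j+1$ that ends at or before $e_J$. Put $\hat J=[e_J-3\ell_J,e_J)$. This interval contains $J$, $\pi(J)$, and the predecessor of $J$ on its own level.

We associate the following objects with $J$. They depend only on the input up to time $e_J$, and ties are broken using that input alone.

- The *anchor* $a_J$ is a time $a\in J$ minimizing $\int_JK_{e_J}(x(a)-x(b),\ell_J)\,db$.
- The *increment* is $v_J=x(a_J)-x(a_{\pi(J)})$.
- The *cost* is $c_J=K_{e_J}(v_J,\ell_J)$, and $y_J$ is a minimizer attaining it.

Let $J_j(t)$ be the last interval of level $j$ that ends at or before $t$. Then $J_{j+1}(t)=\pi(J_j(t))$. An interval $J$ of level $j$ equals $J_j(t)$ exactly for $t\in[e_J,e_J+\ell_J)$. We define
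$$s(t)=\sum_{j\in\mathbb Z}y_{J_j(t)}.$$

**Lemma 2.** *This sum has finitely many nonzero terms. The state $s$ is right-continuous and changes finitely often in every bounded interval. If $t$ is not an arrival time, then*
$$r(t)=\sum_j\bigl(v_{J_j(t)}-y_{J_j(t)}\bigr).$$

*Proof.* If $v_J=0$, then $y_J=0$. This applies to $J_j(t)$ whenever $2^j>t$, because the interval then lies in negative time.

A nonzero $y$ has $N(y)$ at least the smallest positive group cost on $S$, whereas $c_J\le\ell_Jm$. Hence $y_J=0$ on all levels below some $j_0$. The sum is therefore finite. Also, $s$ is constant on each dyadic interval of level $j_0$.

Finally, $\sum_jv_{J_j(t)}$ telescopes. The vector $x(a_{J_j(t)})$ is zero for large $j$. If $t$ is not an arrival time, it equals $x(t)$ for all sufficiently small $j$. ∎

Fix an optimal offline solution. For a time interval $I$, let $\mu(I)$ be the distance cost it pays in $I$ plus the waiting cost it accrues during $I$. Thus $\mu(\mathbb R)=\mathcal{OPT}$.

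**Lemma 3.** *Let $J'$ be $\pi(J)$ or the predecessor of $J$ on its level. Then*
$$K_{e_J}\bigl(x(a_J)-x(a_{J'}),\ell_J\bigr)\le6\mu(\hat J).$$

*Proof.* Let $g(b)$ be the number of free requests of the optimal solution at time $b$. For $b,b'\le t$, the vector $x(b)-x(b')$ differs in at most $g(b)+g(b')$ coordinates from plus or minus the sum of the groups matched between these times. If $b,b'\in\hat J$, this gives
$$K_t(x(b)-x(b'),\tau)\le D+\tau g(b)+\tau g(b'),$$
where $D$ is the distance cost paid in $\hat J$.

Now draw $b$ and $b'$ independently and uniformly from two subintervals of $\hat J$, possibly equal, that have length at least $\tau$ and end by time $t$. Then
$$\mathbb E\,K_t(x(b)-x(b'),\tau)\le D+2\int_{\hat J}g\le2\mu(\hat J).\tag{2}$$

Take $b$ uniform in $J$ and $b'$ uniform in $J'$. By subadditivity and monotonicity, the quantity in the lemma is at most
$$\mathbb E\,K_{e_J}(x(a_J)-x(b),\ell_J)+\mathbb E\,K_{e_J}(x(b)-x(b'),\ell_J)+\mathbb E\,K_{e_{J'}}(x(a_{J'})-x(b'),\ell_{J'}).$$
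By the choice of the anchors, the first and third terms do not decrease when the anchor is replaced by an independent uniform point of its interval. Hence (2) bounds each of the three terms. ∎

**Theorem 2.** *For every $k$-point metric,*
$$\mathrm{Def}=O(\log m)\,\mathcal{OPT}\qquad\text{and}\qquad\sum_tN(s(t)-s(t^-))=O(\log m)\,\mathcal{OPT}.$$
*Consequently, $\mathrm{Move}=O(k\log m)\,\mathcal{OPT}$. The implied constants are absolute.*

*Proof.* If $\mathcal{OPT}=0$, then $x$ and $s$ vanish identically. So assume $\mathcal{OPT}>0$.

Lemma 3 gives $c_J\le6\mu(\hat J)$. Also, $c_J\le\ell_J|v_J|_0$, and $|v_J|_0$ is at most the number of arrivals in $\hat J$. On any level, each moment lies in three of the intervals $\hat J$. Therefore
$$\sum_{J\text{ of level }j}c_J\le\min\{18\,\mathcal{OPT},\ 3m2^j\}.$$

Let $j^*$ be the least integer with $2^{j^*}>6\,\mathcal{OPT}$. Use the first bound on the $\lceil\log m\rceil$ levels just below $j^*$, and the second bound on all lower levels. This gives
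$$C:=\sum_{J\text{ of level}<j^*}c_J\le(18\lceil\log m\rceil+36)\,\mathcal{OPT}.$$

On levels $j\ge j^*$ we have $c_J<\ell_J$, so $y_J=v_J$. Lemma 2 now yields
$$\mathrm{Def}\le\sum_{J\text{ of level}<j^*}\ell_J|v_J-y_J|_0\le C.$$

The terms of $s(t)$ on levels $j\ge j^*$ telescope, so
$$s(t)=x(a_{J_{j^*}(t)})+\sum_{j<j^*}y_{J_j(t)}.$$
Each $y_J$ enters the last sum once and leaves it once. These changes have total $N$-value at most $2C$.

The first term changes by $x(a_J)-x(a_{J'})$, where $J',J$ are consecutive intervals of level $j^*$. By Lemma 3, the $K$-value of this vector is at most $6\mu(\hat J)<\ell_J$. The vector is therefore its own minimizer, and its $N$-value is at most $6\mu(\hat J)$. These changes total at most $18\,\mathcal{OPT}$. ∎

### 3.2 Rounding Algorithms for $k$-MPMD

An *event* is a time at which a request arrives or $s$ changes. The algorithms act only at events, after $x$ and $s$ have been updated.

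They work on time windows $(t',t]$. A request belongs to a window if it arrived in it. For every window we use, each group matched so far will lie entirely inside it or entirely outside it.

Let $P$ be the multiset of locations of the free requests of the window. The *lag* of the window is
$$z=s(t)-s(t')-(\text{sum of the groups matched inside the window}).$$
It belongs to $G$ and is additive over consecutive windows. Since $x=s+r$, we have
$$z\equiv P+r(t')-r(t)\pmod k.\tag{3}$$

The basic operation is the following.

> **Clean$(t',t)$.** Let $U=\mathrm{supp}\,r(t')\cup\mathrm{supp}\,r(t)$, and let $z$ be the lag of $(t',t]$. Match constant groups inside the window as long as possible. Then take an optimal partition of $[z]$, and match each of its groups that avoids $U$, using free requests of the window.

**Lemma 4.** *The operation is feasible and leaves at most $k(k-1)|U|$ free requests in the window. If it pays distance cost $p$ and leaves lag $z'$, then $p+\|z'\|\le\alpha\|z\|$.*

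*Proof.* Matching constant groups does not change $z$. Afterwards, all multiplicities of $P$ are less than $k$. By (3), $P$ and $[z]$ then agree outside $U$, so the required requests exist.

At most $(k-1)|U|$ elements of $[z]$ lie in $U$. Hence at most $(k-1)|U|$ groups of the partition are left unmatched, and each has at most $k-1$ elements outside $U$. These elements account for all remaining free requests outside $U$. At most $(k-1)|U|$ free requests lie in $U$. This proves the count.

The new lag $z'$ is the sum of the unmatched groups. Thus $p+\|z'\|\le\mathrm{opt}([z])\le\alpha\|z\|$ by Lemma 1(a). ∎

We consider three schedules for this operation.

**Eager** calls Clean$(-1,t)$ at every event $t$.

**Lazy** keeps a time $t_0$, initially $-1$. At every event $t$ with $r(t)=0$, it calls Clean$(t_0,t)$ and sets $t_0\leftarrow t$.

Eager may lose a factor $\alpha$ at every event, while Lazy may keep many requests waiting. The third schedule, **Ranked**, balances these effects. It has a parameter $\beta\ge2$. Put $\theta_\rho=\beta^{\rho|\rho|}$ for $\rho\in\mathbb Z$. For $w,b\ge1$, let $\mathrm{rank}(w,b)$ be the largest $\rho$ with $\theta_\rho\le w/b$. Let $w(t',t)$ be the number of arrivals in $(t',t]$.

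Ranked maintains times $t_0<t_1<\dots<t_q$ with $r(t_0)=0$. The window $(t_{i-1},t_i]$ is called *block $i$*. We write $b_i=|r(t_i)|_0$. The *rank* of block $i$ is $\rho_i=\mathrm{rank}(w(t_{i-1},t_i),b_i)$.

> **Algorithm 1 (Ranked).** Start with $q=0$ and $t_0=-1$. At each event $t$, put $b=|r(t)|_0$ and execute the first applicable step, if any.
>
> 1. If $b=0$, call Clean$(t_0,t)$ and set $q\leftarrow0$, $t_0\leftarrow t$.
> 2. If $\mathrm{rank}(w(t_{i-1},t),b)>\rho_i$ for some $1\le i\le q$, take the least such $i$. Call Clean$(t_{i-1},t)$ and set $q\leftarrow i$, $t_i\leftarrow t$.
> 3. If a request arrives at $t$, call Clean$(t_q,t)$ and set $q\leftarrow q+1$, $t_q\leftarrow t$.

Every block contains an arrival and has $b_i\ge1$. After each event, every free request belongs to a block. Put $h=\lceil\sqrt{\log m/\log\beta}\,\rceil$. All ratios $w/b$ lie in $[1/m,m]$, so all ranks lie in $[-h,h]$.

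**Lemma 5.** *After an event $t$ with $b=|r(t)|_0\ge1$,*
$$\mathrm{rank}(w(t_{i-1},t),b)\le\rho_i\quad(1\le i\le q),\qquad\text{and}\qquad\rho_1\ge\dots\ge\rho_q.$$
*Moreover, a block created in Step 2 has a strictly larger rank than every block it replaces.*

*Proof.* We use induction on events. A surviving block satisfies the first inequality because it fails the test in Step 2. A new block satisfies it with equality.

If the new block has index $i\ge2$, its rank is at most $\mathrm{rank}(w(t_{i-2},t),b)\le\rho_{i-1}$. Thus the ranks remain nonincreasing. In Step 2, the new rank exceeds the old $\rho_i$, which was the largest rank among the replaced blocks. ∎

### 3.3 Competitive Ratios of the Algorithms

We charge the waiting cost to $\mathrm{Def}$ and the distance cost to $\mathrm{Move}$.

#### Waiting Cost

**Lemma 6.** *Each of the three algorithms matches all requests. The waiting cost is at most $k^2\,\mathrm{Def}$ for Eager, $m\,\mathrm{Def}$ for Lazy, and $6k^2\beta^{2h+1}\mathrm{Def}$ for Ranked.*

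*Proof.* We bound the number of free requests at time $t$ by the stated multiple of $b=|r(t)|_0$. Integration then gives the cost bounds. It also follows that all requests are matched: since $\mathrm{Def}<\infty$, the defect vanishes at some time after the last arrival.

It suffices to consider the situation just after an event. For Eager, the bound follows from Lemma 4 and $r(-1)=0$. Lazy and Ranked have no free request when $b=0$, again by Lemma 4. This settles Lazy.

Consider Ranked with $b\ge1$. Let $i_0$ be the first block of a given rank $\rho$. The definition of rank and Lemma 5 give
$$\theta_\rho\sum_{i:\rho_i=\rho}b_i\le\sum_{i:\rho_i=\rho}w(t_{i-1},t_i)\le w(t_{i_0-1},t)<\theta_{\rho+1}b.$$
Since $\theta_{\rho+1}/\theta_\rho=\beta^{|2\rho+1|}$ and $\beta\ge2$, we obtain
$$\sum_ib_i\le b\sum_{\rho=-h}^h\beta^{|2\rho+1|}\le3\beta^{2h+1}b.$$
By Lemma 4, block $i$ has at most $k^2(b_{i-1}+b_i)$ free requests, where $b_0=0$. Summing over the blocks completes the proof. ∎

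#### Distance Cost

**Lemma 7.** *If $\alpha=1$, the distance cost of Eager is at most $\mathrm{Move}$. For every $\alpha$, the distance cost is at most $\alpha\,\mathrm{Move}$ for Lazy and at most $\alpha^{2h+2}\mathrm{Move}$ for Ranked.*

*Proof.* For Eager, consider the distance cost paid so far plus $\|z\|$, where $z$ is the lag of $(-1,t]$. A change of state raises this quantity by at most $\|s(t)-s(t^-)\|$. When $\alpha=1$, cleaning does not raise it.

Each call made by Lazy pays at most $\alpha\|s(t)-s(t_0)\|$. The windows of these calls are disjoint, so subadditivity gives the bound.

For Ranked, let $z_i$ be the lag of block $i$, and define
$$\Phi=\sum_{i=1}^q\alpha^{h+1-\rho_i}\|z_i\|+\alpha^{2h+2}\|s(t)-s(t_q)\|.$$
Initially $\Phi=0$. A change of state raises $\Phi$ by at most $\alpha^{2h+2}\|s(t)-s(t^-)\|$. It remains to show that each step of Algorithm 1 pays at most the decrease in $\Phi$.

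Let $\rho$ be the rank of the new block. In Step 1 no block is created and the remaining lag is zero; in that case put $\rho=h+1$. No group has yet been matched inside $(t_q,t]$. Hence the lag $z$ of the cleaned window is the sum of $s(t)-s(t_q)$ and the lags of the removed blocks.

Each of these summands has coefficient at least $\alpha^{h+2-\rho}$ in $\Phi$. For the first, this holds because $\rho\ge-h$. For a removed block, it holds because its rank is at most $\rho-1$, by Lemma 5 in Step 2 and by $\rho_i\le h$ in Step 1. By subadditivity and Lemma 4, the removed terms of $\Phi$ total at least
$$\alpha^{h+2-\rho}\|z\|\ge\alpha^{h+1-\rho}(p+\|z'\|)\ge p+\alpha^{h+1-\rho}\|z'\|.$$
This covers both the payment $p$ and the term of the new block. The last term of $\Phi$ is zero after the step. ∎

#### Competitive Ratio

**Theorem 3.** *Let $d$ be a $k$-point metric, and consider an instance with $m$ requests whose set of locations has cancellation constant $\alpha$.*

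(i) *If $\alpha=1$, Eager has ratio $O(k^2\log m)$.*

(ii) *Lazy has ratio $O((k\alpha+m)\log m)$.*

(iii) *If $\beta\ge\max\{\alpha,2\}$, Ranked has ratio $O\bigl(k^2\beta^4\,4^{\sqrt{\log\beta\log m}}\log m\bigr)$.*

*Proof.* Combine Theorem 2 with Lemmas 6 and 7. In case (iii), the ratio is $O(k^2\beta^{2h+2}\log m)$. Since $h\le\sqrt{\log m/\log\beta}+1$, we have $\beta^{2h+2}\le\beta^44^{\sqrt{\log\beta\log m}}$. ∎

Part (i) applies to both costs in Proposition 3. On a line, the shape of an optimal partition saves a factor $k$.

**Theorem 4.** *On $(\mathbb R,d_{\mathrm D})$, Eager with sorted partitions is $O(k\log m)$-competitive.*

*Proof.* By Proposition 2, $\alpha=1$ and the sorted partition is optimal. A point occurs fewer than $k$ times in $[z]$, so it meets at most two groups of that partition. Thus at most $2|U|$ groups are left unmatched in the proof of Lemma 4, and at most $3k|U|$ requests remain free. The total cost is at most $\mathrm{Move}+3k\,\mathrm{Def}$, and Theorem 2 applies. ∎

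## 4 Lower bound and characterization

The following input distribution is a one-round version of the one in [16].

**Theorem 5.** *Let $d$ be a $k$-point metric, and let $X,Y$ be multisets with $k$ dividing $|X|$ and $\mathrm{opt}(X)>0$. For $m\ge|X|+k|Y|$,*
$$R_m(d)\ge\frac{\mathrm{opt}(X)}{\mathrm{opt}(X+kY)}.$$
*Consequently, $R_m(d)\ge\kappa(d)$ for $m\ge k^2$, and $R_m(d)\ge\alpha_n(d)$ for $m\ge k^2n\log k$.*

*Proof.* Fix $\eta\in(0,1)$ and put $\tau=\eta\cdot\mathrm{opt}(X)$. The requests $kY$ arrive at time $0$. With probability $\eta$, the requests $X$ arrive at time $\tau$. Otherwise nothing more arrives.

A deterministic algorithm behaves identically in the two cases before time $\tau$. If it has not matched all of $kY$ before that time, it pays at least $\tau$ for waiting. If it has, then it pays at least $\mathrm{opt}(X)$ whenever $X$ arrives. Its expected cost is therefore at least $\eta\cdot\mathrm{opt}(X)$. By averaging, the same holds for randomized algorithms.

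The offline optimum is zero if $X$ does not arrive. Otherwise it is at most $\mathrm{opt}(X+kY)+\tau k|Y|$. Hence every competitive ratio is at least
$$\frac{\mathrm{opt}(X)}{\mathrm{opt}(X+kY)+\tau k|Y|}.$$
Letting $\eta\to0$ proves the first claim.

The pairs in Definition 2 involve at most $k^2$ requests. By Lemma 1, when $|S|\le n$ and $\alpha(S)>1$, the value $\alpha(S)$ is attained by a pair with $|X|+k|Y|\le k^2n\log k$. ∎

For a family $\mathcal D$ of $k$-point metrics, define $R_m(\mathcal D)$, $\kappa(\mathcal D)$ and $\alpha_n(\mathcal D)$ by taking suprema over $d\in\mathcal D$. The family may consist of a single infinite space.

**Theorem 6.** *Fix $k\ge2$, and let $\mathcal D$ be a family of $k$-point metrics. The following are equivalent.*

(a) *$R_m(\mathcal D)<\infty$ for every $m$.*

(b) *$R_{k^2}(\mathcal D)<\infty$.*

(c) *$\kappa(\mathcal D)<\infty$.*

(d) *A deterministic algorithm that knows neither $m$ nor the space has, on all members of $\mathcal D$, a ratio bounded by one polynomial in $m$.*

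*Furthermore, $R_m(\mathcal D)=m^{o(1)}$ if and only if $\alpha_n(\mathcal D)=n^{o(1)}$. In that case, a deterministic algorithm that is given $\mathcal D$ and the bound $m$ has ratio $m^{o(1)}$.*

*Proof.* The implications (d)⇒(a)⇒(b) are immediate, and Theorem 5 gives (b)⇒(c). Assume (c), and put $\kappa=\kappa(\mathcal D)$. By Theorem 1,
$$\alpha_m(\mathcal D)\le\kappa\cdot(km\log k)^{k^2\ln\kappa}.$$
Theorem 3(ii) now gives (d).

If $R_m(\mathcal D)=m^{o(1)}$, then Theorem 5 gives $\alpha_n(\mathcal D)\le R_{\lceil k^2n\log k\rceil}(\mathcal D)=n^{o(1)}$. For the converse, apply Theorem 3(iii) with $\beta=\max\{2,\alpha_m(\mathcal D)\}$. Since $\log\beta=o(\log m)$, the ratio is $m^{o(1)}$. ∎

The polynomial in (d) may need arbitrarily large degree. For fixed $k$ and $\lambda\ge2$, Proposition 2 and Theorems 3(ii) and 5 place $R_m(d_{\mathrm D}^\lambda)$ between $\Omega(m^{\lambda-1})$ and $O(m^{\lambda-1}\log m)$. For example, squaring the spread of the ratings raises the best ratio from at most logarithmic to linear in $m$, up to a logarithmic factor.

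Finally, suppose that the operator only declares which groups are good. The characterization then becomes purely algebraic.

**Corollary 1.** *Let $\mathcal F$ be a set of nonconstant groups. Let $d_\varepsilon$ equal $\varepsilon$ on $\mathcal F$ and $1$ on all other nonconstant groups. The family $\{d_\varepsilon:0<\varepsilon\le1\}$ satisfies conditions (a)–(d) of Theorem 6 if and only if every multiset congruent modulo $k$ to a sum of members of $\mathcal F$ can be partitioned into members of $\mathcal F$ and constant groups.*

*Proof.* Suppose that $X$ is congruent to such a sum but has no such partition. Adding enough constant groups to the sum gives a multiset of the form $X+kY$. Then $\mathrm{opt}(X+kY)=O(\varepsilon)$, while $\mathrm{opt}(X)\ge1$. By Theorem 5, condition (a) fails.

Conversely, assume the partition property, and consider $X$ and $a$ as in Definition 2. We always have $\mathrm{opt}(X)\le k-1$, so (1) holds with $\kappa=k-1$ whenever $\mathrm{opt}(X+ka)\ge1$. If $0<\mathrm{opt}(X+ka)<1$, then $X$ is congruent to a sum of members of $\mathcal F$. Hence
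$$\mathrm{opt}(X)\le(k-1)\varepsilon\le(k-1)\,\mathrm{opt}(X+ka).$$
Thus condition (c) holds. ∎

For finite $\chi$, the partition property forces every minimal multiset of points with sum zero in $\mathbb Z_k^\chi/\langle\mathcal F\rangle$ to have size exactly $k$. The image of $\chi$ in this quotient is then a half-factorial set in the sense of factorization theory [11].

## References

1. Ahmadian, S., Chawla, S., Kumar, R., Purohit, M., Zhang, S.: A general framework for matching with delays (2026), arXiv:2610.21285
2. Ashlagi, I., Azar, Y., Charikar, M., Chiplunkar, A., Geri, O., Kaplan, H., Makhijani, R., Wang, Y., Wattenhofer, R.: Min-cost bipartite perfect matching with delays. In: APPROX/RANDOM (2017)
3. Azar, Y., Chiplunkar, A., Kaplan, H.: Polylogarithmic bounds on the competitiveness of min-cost perfect matching with delays. In: SODA, pp. 1051–1061 (2017)
4. Bentley, J.L., Saxe, J.B.: Decomposable searching problems I: Static-to-dynamic transformation. Journal of Algorithms **1**(4), 301–358 (1980)
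5. Bienkowski, M., Kraska, A., Liu, H.H., Schmidt, P.: A primal-dual online deterministic algorithm for matching with delays. In: WAOA, pp. 51–68 (2018)
6. Deryckere, L., Umboh, S.W.: Online matching with set and concave delays (2023), arXiv:2211.02394
7. Dufay, M., Wattenhofer, R.: A deterministic polylogarithmic competitive algorithm for matching with delays. In: SODA (2026)
8. Eisenbrand, F., Shmonin, G.: Carathéodory bounds for integer cones. Operations Research Letters **34**(5), 564–568 (2006)
9. Emek, Y., Kutten, S., Wattenhofer, R.: Online matching: Haste makes waste! In: STOC, pp. 333–344 (2016)
10. Erdős, P., Ginzburg, A., Ziv, A.: Theorem in the additive number theory. Bulletin of the Research Council of Israel **10F**, 41–43 (1961)
11. Gao, W., Geroldinger, A.: Half-factorial domains and half-factorial subsets of abelian groups. Houston Journal of Mathematics **24**(4) (1998)
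12. Goemans, M.X., Williamson, D.P.: A general approximation technique for constrained forest problems. SIAM Journal on Computing **24**(2), 296–317 (1995)
13. Kakimura, N., Nakayoshi, T.: Deterministic primal-dual algorithms for online $k$-way matching with delays (2023), arXiv:2310.18071
14. Kawase, Y., Nakayoshi, T.: Online matching with delays and size-based costs (2024), arXiv:2408.08658
15. Kuo, T.W.: A deterministic $O(\log m)$-competitive algorithm for online minimum cost bipartite matching with delays (2026), arXiv:2611.01553
16. Melnyk, D., Wang, Y., Wattenhofer, R.: Online $k$-way matching with delays and the $H$-metric (2021), arXiv:2109.06640
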